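# Critical dimensions for the scenario-wise sensitivity of McKean–Vlasov SDEs with a common shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Feo, Federico, Gozzi & Touzi maximize a criterion of a McKean–Vlasov SDE over a Wasserstein ball of initial laws. For coefficients with bounded Lipschitz first derivatives, they identify the derivative of the value at radius zero as the norm of a gradient. We determine when this formula survives, scenario by scenario, the addition of a common shock $\gamma(\mu_t)\,dW_t$, where $\gamma$ has the same regularity and depends only on the conditional law. Let $d$ be the dimension of the state and $k$ that of $W$. If $d\le3$ or $k\le2$, the formula holds almost surely. If $d\ge4$ and $k\ge3$, we construct a model with a linear criterion, and without drift or idiosyncratic noise, whose value is almost surely not differentiable at radius zero. In all dimensions the difference quotients stay almost surely bounded near zero. For $d\ge4$ and $k\ge3$, even this can fail under any weaker concave modulus of continuity for the derivative of $\gamma$.

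## 1. Introduction

In distributionally robust optimization (DRO), a criterion is evaluated at the least favorable model near a reference one. For Wasserstein neighborhoods, Bartl, Drapeau, Obłój & Wiesel [1] showed that the first order effect of the radius is the norm of a gradient; see Sauldubois [15] for higher orders. De Feo, Federico, Gozzi & Touzi [7] proved such a formula when the uncertain object is the initial law of a McKean–Vlasov SDE. They use the gradient process of Buckdahn, Li, Peng & Rainer [2], and they require coefficients of class $C^{1,1}_b$, that is, with bounded Lipschitz first derivatives.

The application in [7] is a variant of the interbank model of Carmona, Fouque & Sun [4]. The original model contains a shock common to all banks, which [7] leaves out. We restore it and let its volatility depend on the distribution of the population:
$$dX_t=b^0(X_t,\mu_t)\,dt+b^1(X_t,\mu_t)\,dB_t+\gamma(\mu_t)\,dW_t,\qquad \mu_t=\operatorname{Law}(X_t\mid W).\tag{1.1}$$
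The terminal law is now random, and so is the DRO value of [7]. It is the worst outcome, in a given market scenario, that is compatible with the uncertainty on the initial law.

We show that, for $X$ in $\mathbb R^d$ and $W$ in $\mathbb R^k$, the formula of [7] holds almost surely for all $C_b^{1,1}$ models (1.1) **if and only if $d\le3$ or $k\le2$**. In the other dimensions the upper derivative at zero is still finite, but it may exceed the gradient norm by any prescribed factor. It may be infinite if $\gamma$ is any less regular.

Both thresholds come from one count. A perturbation of size $r$ changes the volatility by a linear term and a remainder of size $r^2$. The largest of $e^n$ stochastic integrals of such remainders can reach $r^2\sqrt n$, so a first order effect requires about $r^{-2}$ binary choices. The path of $W$ must then visit about $r^{-2}$ distinct cells of size $r$, which requires $k\ge3$. A $C_b^{1,1}$ functional must also be able to read $r^{-2}$ bits from the perturbed law, and we find that this requires $d\ge4$.

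For a finite dimensional initial datum, almost sure differentiability follows from Kolmogorov's criterion, see Kunita [13]. In infinite dimensions even linear equations may have no continuous flow, see Skorokhod [16]. Moment estimates for the dependence of conditional McKean–Vlasov equations on the initial law can be found in Carmona & Delarue [3] and Wang [18]. Pathwise theories were developed by Coghi & Nilssen [5] and Friz, Hocquet & Lê [9]. They allow $\gamma$ to depend on the state, but they need more than two derivatives.

The closest work in method is that of Davie [6] on finite dimensional equations. He proves pathwise uniqueness for Brownian drivers and $C^{1,1}$ coefficients, and he shows that a less regular coefficient, chosen after the path, can destroy it. We borrow his use of discrete approximations and the idea of fitting a coefficient to the path. Our $\gamma$, however, is deterministic, and the fitting is done by the initial law. We also use Maurey's sampling method [14] and the argument behind Johnson's bound for codes [11].

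Section 2 sets up the model, and Section 3 states the results and derives the sensitivity formula. Section 4 studies the dependence on the initial datum. Section 5 constructs the counterexamples, and Section 6 returns to the interbank model.

## 2. The framework

### 2.1. Notations

We normalize the horizon to $1$ and set $\mathcal C=C([0,1];\mathbb R^d)$. For a path $f$, write $f_{s,t}=f_t-f_s$, $|f|^*_t=\sup_{s\le t}|f_s|$ and $|f|_\infty=|f|_1^*$.

The space $(\Omega,\mathcal F,\mathsf P)$ carries an $m$-dimensional Brownian motion $B$ and two uniform variables, all independent. The uniform variables generate $\mathcal F_0$, and $H=L^2(\mathcal F_0;\mathbb R^d)$. A second space $(\Omega^0,\mathsf P^0)$ carries the $k$-dimensional Brownian motion $W$. Thus $\mathsf E$ is the expectation given the scenario, and $\mathsf E^0$ averages over scenarios. The $L^2(\mathsf P)$ norm and other Hilbert norms are written $\|\cdot\|$.

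The letter $C$ denotes deterministic constants, and $K$ denotes a.s. finite random variables on $\Omega^0$. Neither depends on the perturbation or on the mesh.

### 2.2. The Wasserstein space and its derivatives

Fix $\mu_0\in\mathcal P_2(\mathbb R^d)$ and let $B_r(\mu_0)$ be the closed $\mathcal W_2$-ball around it. Choose $\xi\sim\mu_0$ depending only on the first uniform variable. Then
$$B_r(\mu_0)=\{\mathsf P_{\xi+\eta}:\ \eta\in H,\ \|\eta\|\le r\}.$$
We fix a countable dense $\mathbb Q$-linear subspace $\mathcal D$ of $H$.

The Lions derivative is written $\partial_\mu$, see [3]. As in [7], a map belongs to $C_b^{1,1}$ if its derivatives $\partial_x$ and $\partial_\mu$ are bounded and Lipschitz in all their arguments, with $\mathcal W_2$ on measures. The map itself may be unbounded.

### 2.3. The equation with a common shock

Let $b=(b^0,b^1)$ and $\gamma$ be Lipschitz, and put $Z_t=(t,B_t)$. For $\theta\in\mathcal C$, let $X^{\xi,\theta}$ solve
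$$X_t=\xi+\int_0^tb(X_s,\mathsf P_{X_s})\,dZ_s+\theta_t .$$
Write $\mu_t^{\xi,\theta}$ for its law and $F_t(\xi,\theta)=\gamma(\mu_t^{\xi,\theta})$. The map $F$ is Lipschitz in $(\xi,\theta)$ and non-anticipative, so
$$\Theta^\xi_t=\int_0^tF_s(\xi,\Theta^\xi)\,dW_s$$
has a unique solution. It has moments of all orders, and
$$\mathsf E^0|\Theta^{\xi+\eta}-\Theta^\xi|_\infty^p\le C_p\|\eta\|^p.\tag{2.1}$$
The solution of (1.1) is $X^{\xi,\Theta^\xi}$, and its conditional law is $\mu_t^\xi=\mu_t^{\xi,\Theta^\xi}$. We abbreviate $\Theta=\Theta^\xi$.

## 3. Scenario-wise sensitivity of functionals

For a continuous $\phi:\mathcal P_2(\mathbb R^d)\to\mathbb R$, define
$$\Phi(\mu_0,r)=\sup_{\eta\in\mathcal D,\ \|\eta\|\le r}\phi(\mu_1^{\xi+\eta}),\qquad \Delta(r)=\frac{\Phi(\mu_0,r)-\Phi(\mu_0,0)}r .$$
By (2.1), $\Phi(\mu_0,r)$ is a version of the essential supremum of the criterion over all initial laws in $B_r(\mu_0)$. It is nondecreasing in $r$.

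**Assumption 3.1.** The coefficients $b$ and $\gamma:\mathcal P_2(\mathbb R^d)\to\mathbb R^{d\times k}$ belong to $C_b^{1,1}$. The lift $Y\mapsto\phi(\mathsf P_Y)$ is continuously Fréchet differentiable on $L^2(\mathsf P)$.

The condition on $b$ is that of [7]. The condition on $\phi$ follows from the one imposed there.

For $(\eta,y)\in H\times\mathcal C$, the tangent process $V=V(\eta,y)$ along $X=X^{\xi,\theta}$ solves
$$V_t=\eta+y_t+\int_0^t\Big(\partial_xb(X_s,\mu_s)V_s+\tilde{\mathsf E}\big[\partial_\mu b(X_s,\mu_s,\tilde X_s)\tilde V_s\big]\Big)dZ_s,\tag{3.1}$$
where tildes denote an independent copy. Taking $\theta=\Theta$, let $\dot\Theta^\eta$ solve the linear equation
$$\dot\Theta_t^\eta=\int_0^t\mathsf E\big[\partial_\mu\gamma(\mu_s,X_s)V_s(\eta,\dot\Theta^\eta)\big]\,dW_s .$$

**Theorem 3.2.** *Under Assumption 3.1, the following hold almost surely, with $\eta\to0$ in $\mathcal D$.*

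*(i) The map $\eta\mapsto\dot\Theta^\eta$ extends from $\mathcal D$ to a bounded linear operator $H\to\mathcal C$, and $|\Theta^{\xi+\eta}-\Theta|_\infty=O(\|\eta\|)$.*

*(ii) If $d\le3$ or $k\le2$, then $|\Theta^{\xi+\eta}-\Theta-\dot\Theta^\eta|_\infty=o(\|\eta\|)$.*

The proof occupies Section 4. By (i), $D_\xi X_1\,\eta:=V_1(\eta,\dot\Theta^\eta)$ is a bounded operator $H\to L^2(\mathsf P)$ in almost every scenario. We may therefore define
$$\zeta=(D_\xi X_1)^*\,\partial_\mu\phi(\mu_1,X_1)\in H .$$
The next statement reduces to the main theorem of [7] when $\gamma=0$.

**Theorem 3.3.** *Let Assumption 3.1 hold and let $\mu_0\in\mathcal P_2(\mathbb R^d)$. Almost surely,*
$$\|\zeta\|\le\liminf_{r\downarrow0}\Delta(r)\le\limsup_{r\downarrow0}\Delta(r)<\infty .$$
*If $d\le3$ or $k\le2$, then $\Phi(\mu_0,\cdot)$ is almost surely differentiable at $0$, and*
$$\frac{\partial\Phi}{\partial r}(\mu_0,0)=\big\|(D_\xi X_1)^*\,\partial_\mu\phi(\mu_1,X_1)\big\| .$$

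*Proof. Step 1.* Theorem 3.2(i) and Lemma 4.1(i) below give, almost surely,
$$\phi(\mu_1^{\xi+\eta})-\phi(\mu_1^\xi)=\langle\zeta,\eta\rangle+O\big(|\Theta^{\xi+\eta}-\Theta-\dot\Theta^\eta|_\infty\big)+o(\|\eta\|).\tag{3.2}$$
The right side is $O(\|\eta\|)$, so the upper limit is finite. If $d\le3$ or $k\le2$, it equals $\langle\zeta,\eta\rangle+o(\|\eta\|)$. Taking the supremum gives the formula.

*Step 2.* The derivative of $F_t$ is Lipschitz by Lemma 4.1(i). Hence (2.1) and Gronwall's lemma give
$$\mathsf E^0|\Theta^{\xi+\eta}-\Theta-\dot\Theta^\eta|^2_\infty\le C\|\eta\|^4.$$
Fix $\eta\in\mathcal D$ with $\|\eta\|\le1$. By Borel–Cantelli, the errors in (3.2) at $\eta/n$ are almost surely $o(1/n)$. Thus $\liminf_n\Delta(1/n)\ge\langle\zeta,\eta\rangle$. The lower bound follows because $\mathcal D$ is countable and $\Phi$ is monotone. ∎

The restriction on the dimensions cannot be relaxed, and neither can the regularity required for finiteness.

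**Theorem 3.4.** *Let $d\ge4$, $k\ge3$, $b=0$ and $\phi(\mu)=\int x_1\,\mu(dx)$. Suppose that the restriction of $\mu_0\in\mathcal P_2(\mathbb R^d)$ to some cube has a density bounded above and away from zero.*

*(i) For every $A_0>1$ there is a bounded $\gamma\in C_b^{1,1}$ such that, almost surely,*
$$\|\zeta\|=\liminf_{r\downarrow0}\Delta(r)=1,\qquad\limsup_{r\downarrow0}\Delta(r)\ge A_0 .$$

*(ii) Let $\varpi$ be a concave modulus of continuity with $\varpi(s)/s\to\infty$ as $s\downarrow0$. There is a bounded $\gamma$, whose Lions derivative is bounded and has modulus $C\varpi$, such that $\limsup_{r\downarrow0}\Delta(r)=\infty$ almost surely.*

The proof is in Section 5.

**Remark 3.5.** In these examples $\mathsf E^0\phi(\mu_1^{\xi+\eta})=\phi(\mathsf P_{\xi+\eta})$. If one averages over scenarios before maximizing, the value is exactly $\phi(\mu_0)+r$. The failure is therefore specific to the scenario-wise problem. We make no positive claim for common volatilities that depend on the individual state.

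## 4. Differentiability with respect to the initial datum

Assumption 3.1 is in force throughout this section.

### 4.1. The equation with a frozen shock

In this subsection $(\xi,\theta)\in H\times\mathcal C$ is arbitrary. Put $\mathcal H=H\times L^2([0,1];\mathbb R^d)$ and $G_t=\mathsf E[\partial_\mu\gamma(\mu_t,X_t)]$.

**Lemma 4.1.** *(i) The maps $F_t$ and $(\xi,\theta)\mapsto\phi(\mu_1^{\xi,\theta})$ are Fréchet differentiable on $H\times\mathcal C$. Their derivatives are $\mathsf E[\partial_\mu\gamma(\mu_t,X_t)V_t]$ and $\mathsf E[\partial_\mu\phi(\mu_1,X_1)V_1]$. Moreover, $DF_t$ is bounded and Lipschitz, uniformly in $t$.*

*(ii) One has $DF_t(\xi,\theta)(\eta,y)=G_ty_t+\langle\Lambda_t,(\eta,y)\rangle$. Here $\Lambda_t=(a_t,\lambda_t)$ has entries in $\mathcal H$, $\|\Lambda_t\|\le C$, and $\lambda_t$ vanishes on $(t,1]$. Also $a_t=u_t(\theta;\mathsf P_\xi,\xi)$, where $u_t$ is bounded and Lipschitz on $\mathcal C\times\mathcal P_2(\mathbb R^d)\times\mathbb R^d$, uniformly in $t$.*

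*(iii) For $v\le s\le t$ and $c=C(1+\|\xi\|+|\theta|^*_t)^2$,*
$$|F_{s,t}|+|G_{s,t}|+\|\Lambda_{s,t}\|\le c\big(|\theta_{s,t}|+\sqrt{t-s}\big),\qquad |F_{s,t}-G_s\theta_{s,t}|\le c\big(|\theta_{s,t}|^2+t-s\big),\tag{4.1}$$
$$\|a_{s,t}\|\le c\Big(|\theta_{s,t}|+\sqrt{t-v}-\sqrt{s-v}+\sqrt{t-v}\,\big(\sqrt{t-v}+\operatorname{osc}_{[v,t]}\theta\big)\Big).\tag{4.2}$$

*Proof. Step 1.* Write $|Y|_{(p)}=\mathsf E[\,|Y|_\infty^p\mid\mathcal F_0]^{1/p}$. Let $X'$ and $V'$ correspond to $(\xi',\theta')$, and set
$$\Xi=|\xi'-\xi|+\|\xi'-\xi\|+|\theta'-\theta|_\infty.$$
The mean field term in (3.1) is bounded by $C\mathsf E|V_s|$. Apply the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities given $\mathcal F_0$, then take expectations and apply Gronwall again. This gives
$$|X'-X|_{(4)}\le C\Xi,\qquad |V|_{(4)}\le C(|\eta|+\mathsf E|\eta|+|y|_\infty).$$
In the same way, if $Y$ solves (3.1) with zero data and an additional integrand $q$, then $\mathsf E|Y|_{(2)}\le C\mathsf E|q|_{(2)}$.

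For $Y=X'-X-V(\xi'-\xi,\theta'-\theta)$, we have $|q_s|\le C(|X'_s-X_s|^2+\|X_s'-X_s\|^2)$. So $Y_t$ is $O(\|\Xi\|^2)$ in $L^1$, and it is $O(\|\Xi\|)$ in $L^2$. By truncation, its inner product with any fixed element of $L^2$ is $o(\|\Xi\|)$. This proves both differentiability claims.

For $Y=V'(\eta,y)-V(\eta,y)$, we have
$$|q_s|\le C(|X_s'-X_s|+\|X_s'-X_s\|)(|V_s|+\mathsf E|V_s|)+C\mathsf E\big[|X_s'-X_s||V_s|\big].$$
Since $\|\Xi\|\le2\Xi$ pointwise, it follows that
$$\big|(DF_t(\xi',\theta')-DF_t(\xi,\theta))(\eta,y)\big|\le C\,\mathsf E\big[\Xi\,(|\eta|+|y|_\infty)\big].$$
This completes (i). It also shows that the partial gradient in $\xi$ satisfies $|a_t'-a_t|\le C\Xi$ pointwise, while the bound on $V$ gives $|a_t|\le C$.

*Step 2.* By law invariance, $a_t=u_t(\theta;\mu,\xi)$ for a function defined $\mu$-a.e., where $\mu=\mathsf P_\xi$ (see [3, Vol. I, Chapter 5]). Let $\pi$ be an optimal coupling of $\mu$ and $\mu'$. Apply the pointwise bound to $(1-\varepsilon)\pi+\varepsilon\,\mu\otimes\mu'$ and let $\varepsilon\to0$. For $\mu\otimes\mu'$-a.e. $(x,x')$ we get
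$$|u_t(\theta;\mu,x)-u_t(\theta';\mu',x')|\le C\big(|x-x'|+\mathcal W_2(\mu,\mu')+|\theta-\theta'|_\infty\big).$$
Thus $u_t$ has a Lipschitz version on the dense set $\{x\in\operatorname{supp}\mu\}$, and this version extends by continuity. The rest of (ii) follows from $\|U_t\|\le C(\|\eta\|+\|y\|_{L^2[0,t]})$, where $U=V-y$.

*Step 3.* We have $\|X_{s,t}\|\le|\theta_{s,t}|+\sqrt{c(t-s)}$, which bounds $F_{s,t}$ and $G_{s,t}$. Taylor's formula gives the second inequality in (4.1), because the $dB$ integral over $[s,t]$ is orthogonal to $\partial_\mu\gamma(\mu_s,X_s)$.

If $\|(\eta,y)\|_{\mathcal H}\le1$, then $U_{s,t}$ is a drift of norm at most $C\sqrt{t-s}$ plus a martingale increment of norm at most $C$. By the same orthogonality, the pairing of that increment with $\partial_\mu\gamma(\mu_t,X_t)$ is at most $C\|X_{s,t}\|$. This bounds $\Lambda_{s,t}$.

For (4.2), take $y=0$ and $\|\eta\|\le1$. The drift and martingale parts of $V_{v,t}$ now have norms $O(t-v)$ and $O(\sqrt{t-v})$. In $\langle a_t,\eta\rangle=\mathsf E[\partial_\mu\gamma(\mathsf P_{X_t},X_t)V_t]$, replace $V_t$ by $V_v$, and then $X_t$ by
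$$X_v+b^1(X_v,\mu_v)B_{v,t}+\theta_{v,t}.$$
Both errors are bounded by the last term of (4.2). Without changing the joint law, we may replace $B_{v,t}$ by $\sqrt{t-v}\,\mathcal N$, where $\mathcal N$ is an independent standard Gaussian vector. Do the same at time $s$, with the same $\mathcal N$, and subtract. ∎

### 4.2. The linear part

From now on $\xi$ is the reference datum, and $G,\Lambda$ are evaluated at $(\xi,\Theta)$. Let $G^l,\Lambda^l$ be the parts that multiply $dW^l$. We sum over repeated indices $l$. Define
$$d\Psi_t=-\Psi_tG_t^l\,dW_t^l+\Psi_tG^l_tG^l_t\,dt,\quad\Psi_0=I,\qquad N_t=\int_0^t\Psi_s\big(\Lambda_s^l\,dW_s^l-G_s^l\Lambda_s^l\,ds\big).$$
The matrix $\Psi$ is the inverse of the fundamental solution of $dy=G^ly\,dW^l$. The process $N$ is continuous with values in $\mathcal H^d$, and the second component of $N_t$ vanishes on $(t,1]$. Set
$$e_t(\eta,y)=\Psi_ty_t-\langle N_t,(\eta,y)\rangle .$$
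Then $|y_t|^2\le K\big(|e_t|^2+\|\eta\|^2+\int_0^t|y_s|^2ds\big)$. Gronwall's lemma gives a random $K_0$ such that, simultaneously for all $(\eta,y)\in H\times\mathcal C$ and all $t$,
$$\|\eta\|+|y|_t^*\le K_0\big(\|\eta\|+|e(\eta,y)|_t^*\big).\tag{4.3}$$

Itô's formula shows that $e(\eta,\dot\Theta^\eta)=0$ almost surely. In that computation the pairing with $(\eta,\dot\Theta^\eta)$ commutes with the stochastic integral, since both expressions are limits in probability of the same Riemann sums. Hence (4.3) proves the first claim of Theorem 3.2(i).

It remains to estimate $e^\eta=e(\eta,y^\eta)$, where $y^\eta=\Theta^{\xi+\eta}-\Theta$. We use the remainder
$$R_t(\eta,y)=F_t(\xi+\eta,\Theta+y)-F_t(\xi,\Theta)-DF_t(\xi,\Theta)(\eta,y).$$
On $\{\|\eta\|+|y|^*_t\le3\rho\}$ it is bounded by $C\rho^2$ and is $C\rho$-Lipschitz.

### 4.3. Reduction to Riemann sums

Let $\mathbb W_{s,t}=\int_s^tW_{s,u}\otimes dW_u$ and $\alpha=2/5$. On an interval $I$, put
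$$[A]_\beta=\sup_{s<t\text{ in }I}|A_{s,t}|\Big(\frac{|I|}{t-s}\Big)^\beta,\qquad w_I=[W]_\alpha+[\mathbb W]_{2\alpha}^{1/2}+|I|^{1/2}.$$
The law of $w_I/|I|^{1/2}$ does not depend on $I$ and has all moments. We use two facts from Friz & Hairer [8, Theorems 3.1 and 4.10, Proposition 5.1]. The second is Gubinelli's estimate [10], combined with the agreement of rough and Itô integrals.

**(R1)** Let $Y$ be continuous and adapted, with $\|Y_{s,t}\|_{L^p(\mathsf P^0)}\le C_p|t-s|^{1/2}$ for all $p$. Then, almost surely and for each $\beta<1/2$, $Y_{s,t}=O(|t-s|^\beta)$ and $\int_s^tY_{s,u}dW_u=O(|t-s|^{2\beta})$, uniformly in $s,t$.

**(R2)** Let $Y,Y'$ be adapted, with $[Y']_\alpha$ and $[Y_{s,t}-Y_s'W_{s,t}]_{2\alpha}$ a.s. finite. Then, almost surely and on every $I$,
$$\Big[\int_s^tY_{s,u}dW_u-Y_s'\mathbb W_{s,t}\Big]_{3\alpha}\le C\big(w_I[Y_{s,t}-Y_s'W_{s,t}]_{2\alpha}+w_I^2[Y']_\alpha\big).$$

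Let a bar denote evaluation at $(\xi+\eta,\bar\Theta)$, where $\bar\Theta=\Theta^{\xi+\eta}$. Put $\bar F'=\bar G\bar F$.

**Lemma 4.2.** *Almost surely there is $K$ with the following property. If $\eta\in\mathcal D$, $\|\eta\|+|y^\eta|^*_\tau\le1$, $I\subset[0,\tau]$ and $|I|\le1/K$, then for $s<t$ in $I$,*
$$|\bar\Theta_{s,t}-\bar F_sW_{s,t}-\bar F_s'\mathbb W_{s,t}|\le Kw_I^3,\qquad|\bar F'_{s,t}|\le Kw_I .$$

*Proof.* Write $w=w_I$ and $z=[\bar\Theta_{s,t}-\bar F_sW_{s,t}]_{2\alpha}$. By (4.1) and (R1), $z$ is finite, depends continuously on $I$, and tends to zero with $|I|$. Since $\bar F$ is bounded by $K$ on $[0,\tau]$, (4.1) also gives
$$[\bar F']_\alpha\le K(w+z),\qquad[\bar F_{s,t}-\bar F'_sW_{s,t}]_{2\alpha}\le K\big(z+(w+z)^2\big).$$
So (R2) yields $z\le K(w^2+wz+wz^2)$ when $w\le1$. On all sufficiently short intervals, $Kw\le1/4$ and $2Kw^2<1$. On these, $z\le1$ implies $z\le2Kw^2<1$, and hence $z\le2Kw^2$ by continuity. Substituting this into the displayed bounds and (R2) proves the lemma. ∎

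Let $\rho\to0$ along the powers of $2$, and let $M\ge1$ be a fixed power of $2$. Set
$$h=(\rho/M)^2,\qquad t_j=jh,\qquad w_j=w_{[t_j,t_{j+1}]},\qquad\Delta_jA=A_{t_j,t_{j+1}}.$$
We use two consequences of Borel–Cantelli. First, nonnegative variables with expectation $O(\rho^a)$, $a>0$, tend to zero almost surely. Second, let $n$ grow geometrically and take, for each $n$, $n$ independent copies of a fixed square integrable variable. By Kolmogorov's maximal inequality, their partial sums are almost surely within $o(n)$ of their means, uniformly. We call this the law of large numbers.

In particular, for $p=1,2,3$ and small $\rho$, uniformly in $s\le t$,
$$\sum_{s\le t_j\le t}w_j^p\le Ch^{p/2-1}\big(t-s+o(1)\big),\qquad\max_jw_j\le h^{2/5}.\tag{4.4}$$
The second bound uses the higher moments of $w_j$.

**Lemma 4.3.** *Almost surely there is $K$, independent of $M$, such that*
$$\Big|e^\eta_{s,t}-\sum_{s\le t_j<t_{j+1}\le t}\Psi_{t_{j+1}}R_{t_j}(\eta,y^\eta)\,\Delta_jW\Big|\le KM^{-1/2}\rho\,(t-s)+o(\rho).$$
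*For each $M$, the estimate is uniform over $s\le t$ and $\eta\in\mathcal D$ with $\|\eta\|+|y^\eta|_t^*\le\rho$.*

*Proof.* Write $y=y^\eta$ and $f=\bar F'-GF$, so that $|f|\le K\rho$ on $[0,t]$. By Lemma 4.2 and (4.4), $y$ oscillates by at most $K\rho h^{2/5}$ on each mesh interval within $[0,t]$. Since $\Psi$ and $N$ are continuous, the incomplete intervals at both ends contribute $o(\rho)$.

On a complete interval, Lemma 4.2 gives
$$\Delta_je^\eta=\Psi_{t_{j+1}}\big(R_{t_j}\Delta_jW+f_{t_j}\Delta_j\mathbb W\big)+E_jy_{t_j}+\langle E_j',(\eta,y)\rangle+O(Kw_j^3),$$
where
$$E_j=\Delta_j\Psi+\Psi_{t_{j+1}}G^l_{t_j}\Delta_jW^l,\qquad E_j'=\Psi_{t_{j+1}}\Lambda^l_{t_j}\Delta_jW^l-\Delta_jN .$$
By (4.4), the terms $Kw_j^3$ sum to at most $KM^{-1}\rho(t-s)+o(\rho)$.

The arrays $E_j$ and $E_j'$ do not depend on $\eta$. The processes $\Psi,G,\Lambda$ are $\frac12$-Hölder in every $L^p(\mathsf P^0)$. Freezing them at $t_j$ in the equations for $\Psi$ and $N$, we see that the terms of order $\sqrt h$ cancel. The drifts cancel the conditional means of the terms quadratic in $\Delta_jW$. So each of $E_j,E_j'$ is a martingale difference of $L^2$ norm $O(h)$, plus a term of $L^2$ norm $O(h^{3/2})$.

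Consequently $\mathsf E^0\max_n\|\sum_{j<n}E_j'\|\le C\sqrt h$, and the terms in $E_j'$ contribute $o(\rho)$. For $E_j$, form groups of $\lceil h^{-1/4}\rceil$ consecutive indices. The maximal partial sums within the groups have total expectation $O(h^{1/8})$. Freezing $y$ in each group costs at most $K\rho h^{3/20}\sum_j|E_j|$, and $\mathsf E^0\sum_j|E_j|\le C$. These terms also contribute $o(\rho)$.

Finally, freeze $\Psi_{t_{j+1}}f_{t_j}$ on blocks $J$ of $M$ steps. By Lemma 4.2, the terms in $\mathbb W$ contribute at most
$$K\sum_{J\subset[s,t]}\Big(\rho\,\Big|\sum_{j\in J}\Delta_j\mathbb W\Big|+w_J\sum_{j\in J}w_j^2\Big)+o(\rho).$$
Each summand has expectation at most $C(\rho h\sqrt M+|J|^{3/2})=2CM^{-1/2}\rho|J|$. The law of large numbers completes the proof. ∎

*Proof of Theorem 3.2(i).* Take $M=1$. Lemma 4.3 and (4.4) give a random $K_1$ such that
$$|e^\eta_{s,t}|\le K_1\rho\big(t-s+o(1)\big)\qquad\text{whenever }\|\eta\|+|y^\eta|^*_t\le\rho.\tag{4.5}$$
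Let $\eta\neq0$ and $z_t=\|\eta\|+|e^\eta|_t^*$. By (4.3), we may use a dyadic $\rho\in[K_0z_t,2K_0z_t]$ in (4.5). Hence there are random $n_0\in\mathbb N$ and $z_*>0$ such that
$$z_t\le z_s+\tfrac12z_t\qquad\text{if }0\le t-s\le1/n_0\text{ and }z_t\le z_*.$$
So $z_t\le2^{n_0}\|\eta\|$ as long as $z_t\le z_*$. If $\|\eta\|<2^{-n_0}z_*$, this holds up to time $1$ by continuity. Now apply (4.3). ∎

### 4.4. The remainder in low dimension

Define the seminorm $S(Y)=\max_n|\sum_{j<n}Y_{t_j}\Delta_jW|$. By (4.4), for small $\rho$ and every $Y$,
$$S(Y)\le\sum_j|Y_{t_j}||\Delta_jW|\le CM\rho^{-1}\max_j|Y_{t_j}|.\tag{4.6}$$
This gives only $S(R)=O(\rho)$. The dimensions enter through the following improvement.

**Lemma 4.4.** *Let $d\le3$ or $k\le2$. For each $M$ and each deterministic Lipschitz path $\varphi\in\mathcal C$, almost surely,*
$$\sup_{\|\eta\|\le\rho}S\big(R(\eta,\rho\varphi)\big)=o(\rho).$$

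*Proof. Step 1.* Put $\theta=\Theta+\rho\varphi$ and
$$Y_t(\eta)=F_t(\xi+\eta,\theta)-F_t(\xi,\theta)-\langle a_t(\xi,\theta),\eta\rangle=\int_0^1\langle a_t(\xi+\tau\eta,\theta)-a_t(\xi,\theta),\eta\rangle\,d\tau .$$
Then
$$R_t(\eta,\rho\varphi)-Y_t(\eta)=R_t(0,\rho\varphi)+\langle a_t(\xi,\theta)-a_t(\xi,\Theta),\eta\rangle.$$
By Doob's inequality in Hilbert space, the supremum over $\|\eta\|\le\rho$ of the seminorm of this difference has expectation $O(\rho^2)$. It therefore suffices to treat $Y$, which satisfies $|Y_t(\eta)|\le C\rho^2$.

*Step 2: the case $k\le2$.* Fix an integer $L$ and a rational $\varepsilon>0$. Let $\rho^{3/2}\le s\le t\le s+L\rho^2$. By (R1), $\theta$ is $\frac25$-Hölder and $|\theta_{s,t}|\le K|W_{s,t}|+o(\rho)$. Apply (4.2) with $v=s-\rho^{3/2}$. Its other terms are $O(L\rho^{5/4}+\rho^{27/20})$, so, uniformly in $\eta$,
$$|Y_{s,t}(\eta)|\le K\rho|W_{s,t}|+o(\rho^2).\tag{4.7}$$

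Cut time into blocks $J=[s_J,s_J+L\rho^2)$ and cut $\mathbb R^k$ into cubes $q$ of side $\varepsilon\rho$. Set
$$\Sigma_{J,q}=\sum_{t_j\in J}\mathbf 1_{\{W_{s_J,t_j}\in q\}}\Delta_jW .$$
By (4.7), $Y_{t_j}(\eta)$ varies by at most $(K\varepsilon+o(1))\rho^2$ over the indices contributing to one $\Sigma_{J,q}$. By (4.4), the blocks meeting $[0,\rho^{3/2}]$ and one incomplete block contribute $o(\rho)$. Therefore
$$\sup_{\|\eta\|\le\rho}S(Y(\eta))\le C\rho^2\sum_J\sum_q|\Sigma_{J,q}|+KM\varepsilon\rho+o(\rho).$$

Let $n_\varepsilon(L)$ be the expected number of grid cubes of side $\varepsilon$ that Brownian motion visits by time $L$. Since $\sum_q\mathsf E^0|\Sigma_{J,q}|^2=kL\rho^2$, Cauchy–Schwarz and scaling give
$$\mathsf E^0\sum_q|\Sigma_{J,q}|\le\rho\sqrt{kL\,n_\varepsilon(L)}.$$
The blocks are independent, so the law of large numbers yields
$$\limsup_{\rho\to0}\ \rho^{-1}\sup_{\|\eta\|\le\rho}S(Y(\eta))\le C\sqrt{n_\varepsilon(L)/L}+KM\varepsilon .$$
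The expected volume of a Wiener sausage of fixed radius up to time $L$ is $O(\sqrt L)$ for $k=1$ and $O(L/\log L)$ for $k=2$, see Spitzer [17]. Thus $n_\varepsilon(L)=o(L)$. Let $L\to\infty$ and then $\varepsilon\to0$.

*Step 3: removing the part that is linear in the law.* Write $u_t(\mu,x)=u_t(\theta;\mu,x)$ and regard $F_t(\cdot,\theta)$ as a function of the initial law. The field $u_t(\mu_0,\cdot)$ is the locally uniform limit, as $p\downarrow0$, of the gradients of
$$x\mapsto p^{-1}F_t\big((1-p)\mu_0+p\delta_x,\theta\big).$$
Hence it equals $\nabla g_t$ for some $g_t$. With $Q_t(\mu)=F_t(\mu,\theta)-F_t(\mu_0,\theta)-\int g_t\,d(\mu-\mu_0)$, we have
$$Y_t(\eta)=Q_t(\mathsf P_{\xi+\eta})+\mathsf E\int_0^1\big(u_t(\mu_0,\xi+\tau\eta)-u_t(\mu_0,\xi)\big)\eta\,d\tau.\tag{4.8}$$

By BDG, $S(u(\mu_0,x')-u(\mu_0,x))$ has $L^p(\mathsf P^0)$ norm at most $C_p(|x'-x|\wedge1)$. Apply Kolmogorov's continuity estimate on unit cubes, and sum over the cubes with $p>2d$ large. It follows that
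$$\kappa_\rho(x)=\sup_{x'\ne x}\frac{S(u(\mu_0,x')-u(\mu_0,x))}{|x'-x|^{1/2}}$$
has fourth moment bounded uniformly in $x$ and $\rho$. The last term of (4.8) has seminorm at most
$$\mathsf E\big[\kappa_\rho(\xi)|\eta|^{3/2}\big]\le\rho^{3/2}\,\mathsf E[\kappa_\rho(\xi)^4]^{1/4},$$
which is almost surely $o(\rho)$.

It remains to treat $Q$. Its derivative $\partial_\mu Q_t(\mu,x)=u_t(\mu,x)-u_t(\mu_0,x)$ vanishes at $\mu_0$ and is Lipschitz in $\mu$, uniformly in $x$. In particular,
$$|Q_t(\mathsf P_{\xi+\eta})-Q_t(\mathsf P_{\xi+\eta'})|\le C(\|\eta\|+\|\eta'\|)\,\mathsf E|\eta-\eta'|.\tag{4.9}$$

*Step 4: the case $d\le3$.* Put $\ell=\rho^{3/5}$. Partition $A=\{|\xi|\le\log(1/\rho)\}$ into events $A_1,\dots,A_n\in\mathcal F_0$ of probabilities $0<p_i\le\ell^3$, such that $|\xi-c_i|\le\ell$ on $A_i$ for some points $c_i$. Since $d\le3$, this can be done with
$$n\le C\ell^{-3}\log^3(1/\rho).$$

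Let $\|\eta\|\le\rho$. Replace $\eta$ by zero outside $A\cap\{|\eta|\le\ell\}$, and then round $\xi+\eta$ to the lattice $\rho^2\mathbb Z^d$ on $A$. The resulting variable $\xi^{(0)}$ satisfies $\|\xi^{(0)}-\xi\|\le2\rho$ and
$$\mathsf E|\xi^{(0)}-\xi-\eta|\le\rho\,\mathsf P(A^c)^{1/2}+\rho^2/\ell+C\rho^2=o(\rho).$$
By (4.9), this changes $Q_t$ by $o(\rho^2)$.

Let $\nu_i$ be the law of $\xi^{(0)}$ given $A_i$. It is supported within $3\ell$ of $c_i$. On an auxiliary space with expectation $\hat{\mathsf E}$, draw independent points $x_i\sim\nu_i$. Obtain $\xi^{(i)}$ from $\xi^{(i-1)}$ by setting it equal to $x_i$ on $A_i$. By (4.9), step $i$ changes $Q_t$ by at most $C\ell^2p_i$.

The conditional mean of this change is smaller. Fix $x_1,\dots,x_{i-1}$, and let $\mu^*$ be the law obtained by putting the value $c_i$ on $A_i$. Putting instead any law $\nu$ supported within $3\ell$ of $c_i$ gives $Q_t$ the value
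$$Q_t(\mu^*)+p_i\int\!\!\int_0^1\partial_\mu Q_t\big(\mu^*,c_i+\tau(x-c_i)\big)(x-c_i)\,d\tau\,\nu(dx)+O(\ell^2p_i^{3/2}),$$
because the interpolating laws stay within $3\ell\sqrt{p_i}$ of $\mu^*$. The main term is affine in $\nu$, and $\hat{\mathsf E}\delta_{x_i}=\nu_i$. So the conditional mean is $O(\ell^2p_i^{3/2})$. Orthogonality of the centered increments now gives
$$\hat{\mathsf E}\big|Q_t(\mathsf P_{\xi^{(n)}})-Q_t(\mathsf P_{\xi^{(0)}})\big|\le C\ell^2\Big(\big(\textstyle\sum_ip_i^2\big)^{1/2}+\sum_ip_i^{3/2}\Big)\le C\ell^{7/2}=o(\rho^2).$$

Let $\bar Q_t$ be the projection of $Q_t$ on a centered ball of radius $C\rho^2$ that contains all the values $Q_t(\mathsf P_{\xi+\eta})$, $\|\eta\|\le\rho$. Projection does not increase the errors. Hence, uniformly in $t$, $\eta$ and the scenario,
$$Q_t(\mathsf P_{\xi+\eta})=\hat{\mathsf E}\,\bar Q_t(\mathsf P_{\xi^{(n)}})+o(\rho^2).\tag{4.10}$$

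The law of $\xi^{(n)}$ belongs to a deterministic set $\mathcal Q_\rho$ that does not depend on $\eta$. For small $\rho$,
$$\log|\mathcal Q_\rho|\le Cn\log(1/\rho)\le\rho^{-19/10}.$$
For each $\nu\in\mathcal Q_\rho$, the process $\bar Q(\nu)$ is adapted and bounded by $C\rho^2$. The exponential martingale inequality, a union bound and Borel–Cantelli give
$$\max_{\nu\in\mathcal Q_\rho}S(\bar Q(\nu))\le C\rho^2\rho^{-19/20}=o(\rho).$$
Combining this with (4.10), (4.6) and the convexity of $S$ proves the lemma. ∎

*Proof of Theorem 3.2(ii).* Work in a scenario where Lemma 4.4 holds for all $M$ and all piecewise linear $\varphi$ with rational nodes and values. By part (i), for small $\eta\ne0$ we can choose a dyadic $\rho\le K\|\eta\|$ with $\|\eta\|+|y^\eta|_\infty\le\rho$.

We have $y_t^\eta=\Psi_t^{-1}(e_t^\eta+\langle N_t,(\eta,y^\eta)\rangle)$. By (4.5), the paths $y^\eta/\rho$ therefore share a modulus of continuity, up to an error $o(1)$. Given $\varepsilon\in(0,1)$, there are thus finitely many such $\varphi$ with the following property: for all small $\eta$, the path $y^\eta/\rho$ is within $\varepsilon$ of one of them. For that path,
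$$|R_t(\eta,y^\eta)-R_t(\eta,\rho\varphi)|\le C\varepsilon\rho^2.$$
Since $\varepsilon$ is arbitrary, (4.6) and Lemma 4.4 give $S(R(\eta,y^\eta))=o(\rho)$.

Approximate $\Psi$ uniformly by step functions and use (4.6) again. This shows that the sums in Lemma 4.3 are $o(\rho)$ as well. Hence $|e^\eta|_\infty\le KM^{-1/2}\rho+o(\rho)$ for every $M$, and so $|e^\eta|_\infty=o(\|\eta\|)$. Finally $e^\eta=e(0,y^\eta-\dot\Theta^\eta)$, and (4.3) gives the claim. ∎

## 5. Failure of the sensitivity formula for $d\ge4$ and $k\ge3$

We first find a finite family of small volatility perturbations, one of which produces a large gain. We then let the initial law select a member of the family. Throughout, $L$ is a large integer and $r=L^{-1/2}$. We write $\mathbf e_i$ for coordinate vectors.

### 5.1. Fitting the volatility to the path

**Lemma 5.1.** *Let $W$ be three-dimensional. There are constants $\kappa,c_*,C_1>0$ and families $\mathcal G_L$ of at most $e^{C_1L}$ smooth functions $g:\mathbb R^3\to\mathbb R$, bounded by $1$ together with their first two derivatives, such that the solutions of*
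$$d\Theta^g_t=dW_t+\kappa r^2g(\Theta_t^g/r)\,\mathbf e_1\,dW^1_t,\qquad\Theta_0^g=0,$$
*satisfy*
$$\mathsf P^0\Big(\max_{g\in\mathcal G_L}(\Theta_1^g-W_1)\cdot\mathbf e_1\ge c_*r\Big)\to1\qquad\text{as }L\to\infty.$$

*Proof. Step 1.* Fix a nonzero $\psi\in C_c^\infty((0,1)^3)$, bounded by $1$ together with its first two derivatives. Set
$$I_z=\int_0^L\psi(W_s-z)\,dW_s^1,\qquad\Sigma_L=\sum_{z\in\mathbb Z^3}|I_z| .$$
First let $W_0$ be uniform on the unit cube. The positions modulo $\mathbb Z^3$ at integer times, together with the increments over the following unit intervals, form a stationary ergodic sequence. The functional $\Sigma$ is integrable and subadditive over time intervals. By Kingman's subadditive ergodic theorem [12], $\Sigma_L/L$ converges a.s. and in $L^1$ to a constant $s_*$.

We have $\sum_z\mathsf E^0I_z^2=L\int\psi^2$. By BDG,
$$\sum_z\mathsf E^0I_z^4\le C\iint_{[0,L]^2}\mathsf P^0(|W_{s,t}|\le\sqrt3)\,ds\,dt\le C\iint_{[0,L]^2}\big(1\wedge|t-s|^{-3/2}\big)ds\,dt\le CL .$$
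The last bound is where three dimensions are needed. Hölder's inequality gives
$$\sum_z\mathsf E^0I_z^2\le(\mathsf E^0\Sigma_L)^{2/3}\Big(\sum_z\mathsf E^0I_z^4\Big)^{1/3},$$
so $s_*>0$. The same a.s. limit holds when $W_0=0$, because $W_1$ has a density and the first unit of time is negligible.

*Step 2.* Let $\mathcal G_L$ consist of all sums $\sum_{z\in A}\pm\psi(\cdot-z)$, where $A\subset\mathbb Z^3$ contains $0$, is connected for $\ell^\infty$-adjacency, and has at most $C_0L$ points. In a graph of bounded degree, there are at most $C^n$ connected sets of size $n$ through a given vertex. Hence $|\mathcal G_L|\le e^{C_1L}$.

The closed unit cubes visited by time $L$ form a connected set. Their number is at most $C\sum_{j<L}(1+\operatorname{osc}_{[j,j+1]}W)^3$. So if $C_0$ is large, then with probability tending to one,
$$\max_{g\in\mathcal G_L}\int_0^Lg(W_s)\,dW_s^1=\Sigma_L\ge s_*L/2.$$

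*Step 3.* By Brownian scaling, the processes $\Theta^g_{r^2s}/r$ have the joint law of $W_s+J^g_s\mathbf e_1$, $s\le L$, where
$$J_s^g=\frac\kappa L\int_0^sg(W_u+J_u^g\mathbf e_1)\,dW_u^1.$$
A continuous martingale starting at zero with bracket at most $v^2L$ reaches modulus $C_2vL$ with probability at most $2e^{-C_2^2L/2}$. Choose $C_2^2=2C_1+2$. Apply this bound to $J^g$, with $v=\kappa/L$. Apply it also, with $v=C_2\kappa$, to
$$\int\big(g(W+J^g\mathbf e_1)-g(W)\big)\,dW^1,$$
stopped when $|J^g|$ reaches $C_2\kappa$. Outside an event of probability $4e^{-L}$, every $g\in\mathcal G_L$ then satisfies
$$J_L^g\ge\frac\kappa L\int_0^Lg(W_s)\,dW_s^1-C_2^2\kappa^2 .$$
The lemma follows with $\kappa=s_*/(4C_2^2)$ and $c_*=\kappa s_*/4$. ∎

### 5.2. Encoding the choice in the initial law

Translating and dilating the state, and transforming $\gamma$ accordingly, does not affect Theorem 3.4. We may thus assume that $\mu_0$ has a density between $c_0$ and $1/c_0$ on $[0,1]^d$, where $0<c_0\le1$.

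Put $\mathfrak m(\mu)=\int x\,d(\mu-\mu_0)$, and let $\bar\mu$ be the translate of $\mu$ by $-\mathfrak m(\mu)$. We call *cutoff* a translation invariant $\chi\in C_b^{1,1}$, with values in $[0,1]$, such that $\partial_\mu\chi(\mu,\cdot)\equiv0$ whenever $\chi(\mu)=0$. Products of cutoffs are cutoffs.

**Lemma 5.2.** *Let $d\ge4$ and $A\ge1$. For all large $L$ there are laws $\nu_g$ and cutoffs $\chi_g$, $g\in\mathcal G_L$, and a cutoff $\chi^0$, with the following properties. The constant $C$ does not depend on $A$ or $L$.*

*(i) $\mathfrak m(\nu_g)=0$, $\mathcal W_2(\nu_g,\mu_0)\le r/A$, and $\chi_g(\nu_{g'})=\mathbf 1_{\{g=g'\}}$.*

*(ii) $\chi^0=1$ near $\mu_0$, and $\chi^0\chi_g=0$ for all $g$.*

*(iii) At any $\mu$, at most $C$ of the $\chi_g$ are nonzero.*

*(iv) $\partial_\mu\chi_g$ is bounded by $CA/r$ and has Lipschitz constant at most $CA^2/r^2$.*

*Proof. Step 1.* Put $\bar p=2/c_0$ and $\varepsilon=\frac12\big(c_0/(32\bar p)\big)^2$. Cut $[0,1]^d$ into $n=\ell^{-d}$ cubes $T_z$ of side $\ell$, where $1/\ell=\lceil(C_3L)^{1/d}\rceil$. If $C_3$ is large, Hoeffding's inequality and a union bound provide vectors $s_g\in\{\pm1\}^n$ with
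$$|s_g\cdot s_{g'}|\le\varepsilon n\qquad(g\ne g').$$
Choose $\rho\in[r/(2A),r/A]$ such that $\ell/\rho$ is an integer. Note that $\ell/\rho\to\infty$. With $\omega(x)=\cos(2\pi x_1/\rho)$, define
$$\nu_g=\mu_0+c_0\sum_zs_g(z)\mathbf 1_{T_z}\,\omega\,dx.$$
Over each period $[j\rho,(j+1)\rho]$ in $x_1$, the function $\omega$ has zero integral and zero first moment. So $\nu_g$ is a probability measure with the mean of $\mu_0$. Transporting within periods gives $\mathcal W_2(\nu_g,\mu_0)\le\rho$.

Let $\beta$ be the square of a function in $C_c^\infty((0,1)^d)$, with $\int\beta=1$. Let $\beta_z$ be its copy on $T_z$, so that $\int\beta_z=1/n$. Set
$$p_z(\mu)=\int\beta_z\,d\bar\mu,\qquad v_z(\mu)=\int\beta_z\omega\,d\bar\mu,\qquad U_g=\frac2{c_0}\,s_g\cdot v .$$
Approximate the density of $\mu_0$ in $L^1$ by its averages on the cubes. Since $\ell/\rho\to\infty$, we get $\sum_z|v_z(\mu_0)|\to0$ and $n\int\beta_z\omega^2\to1/2$. Thus, uniformly in $g$ and $g'$,
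$$U_g(\mu_0)=o(1),\qquad U_g(\nu_{g'})=s_g\cdot s_{g'}/n+o(1),\qquad np_z(\nu_g)\le\bar p .$$

Take a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$\Upsilon(y)=\int_0^y\vartheta(t/\bar p)\,dt,\qquad\mathcal E=\frac1n\sum_z\Upsilon(np_z),$$
$$\chi_g=\vartheta(4U_g)\big(1-\vartheta(32\,\mathcal E/c_0)\big),\qquad\chi^0=\prod_g\big(1-\vartheta(8U_g)\big).$$
These are cutoffs. Since $\mathcal E(\nu_g)=0$, properties (i) and (ii) hold for large $L$.

*Step 2.* Suppose that $I=\{g:\chi_g(\mu)\ne0\}$ is nonempty. Then
$$\sum_z(p_z-2\bar p/n)_+\le\mathcal E<c_0/16,\qquad s_g\cdot v>c_0/8\quad(g\in I).$$
Let $v'$ be $v$ with its entries truncated at $\pm2\bar p/n$. Since $|v_z|\le p_z$, we have $s_g\cdot v'>c_0/16$ for $g\in I$. By Cauchy–Schwarz,
$$\Big(\frac{c_0|I|}{16}\Big)^2\le\Big|\sum_{g\in I}s_g\Big|^2|v'|^2\le4\bar p^2\big(|I|+\varepsilon|I|^2\big).$$
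This gives $|I|\le1/\varepsilon$, which is (iii).

*Step 3.* The derivative of $\mu\mapsto U(\bar\mu)$ is $\partial_\mu U(\bar\mu,x-\mathfrak m(\mu))-\int\partial_\mu U(\bar\mu,\cdot)\,d\bar\mu$. Centering therefore changes the bounds below only by constant factors, and we ignore it.

The derivative of $U_g$ is bounded by $C/\rho$ and is $C/\rho^2$-Lipschitz. Next,
$$\partial_\mu\mathcal E(\mu,x)=\sum_z\Upsilon'(np_z(\mu))\nabla\beta_z(x),$$
with at most one nonzero term at each $x$. This is bounded by $C/\ell$ and is $C/\ell^2$-Lipschitz in $x$.

Since $\sqrt{\beta_z}$ is $C/\ell$-Lipschitz, $\sqrt{p_z}$ is $C/\ell$-Lipschitz for $\mathcal W_2$. The function $y\mapsto\Upsilon'(y^2)$ is Lipschitz. So the Lipschitz constant of $\partial_\mu\mathcal E$ in $\mu$ is at most
$$C\sqrt n/\ell^2=Cn^{1/2+2/d}\le Cn\le C/r^2.$$
Here we used $d\ge4$. The chain and product rules now give (iv). ∎

### 5.3. Proof of Theorem 3.4

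*Step 1.* Take $A_n=\max(1,A_0/c_*)$ in case (i) and $A_n=n$ in case (ii). We choose increasing integers $L_n$ inductively and put $r_n=L_n^{-1/2}$. Let $\nu_{n,g},\chi_{n,g},\chi_n^0$ be given by Lemma 5.2, and set $\Pi_n=\prod_{i<n}\chi_i^0$.

Since $\Pi_n$ is fixed before $L_n$ is chosen, we may require that:

- the event of Lemma 5.1 has probability at least $1-2^{-n}$, and $A_nr_n\le2^{-n}$;
- $\Pi_n=1$ on $B_{\sqrt{r_n}}(\mu_0)$;
- $\partial_\mu\Pi_n$ is bounded by $1/r_n$ and is $1/r_n^2$-Lipschitz;
- in case (ii), $\varpi(r_n/A_n)\ge A_nr_n$.

With $g$ acting on the first three coordinates, define
$$\Gamma(\mu)=\kappa\sum_n\sum_{g\in\mathcal G_{L_n}}r_n^2\,\Pi_n(\mu)\,\chi_{n,g}(\mu)\,g\big(\mathfrak m(\mu)/r_n\big),\qquad\gamma(\mu)=\sum_{i=1}^3\mathbf e_i\mathbf e_i^T+\Gamma(\mu)\,\mathbf e_1\mathbf e_1^T\in\mathbb R^{d\times k}.$$

By Lemma 5.2(ii) and (iii), at each $\mu$ at most $C$ terms have a nonzero value or derivative, and they all have the same $n$. A term of level $n$ is bounded by $Cr_n^2$. Its derivative is bounded by $CA_nr_n$ and is $CA_n^2$-Lipschitz. So the series converges uniformly together with its derivative.

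When two points are compared, at most $2C$ terms are involved. Hence $\partial_\mu\Gamma$ has modulus of continuity
$$s\mapsto C\sup_n\min(A_n^2s,\,A_nr_n).$$
This is $O(s)$ in case (i). In case (ii) it is at most $C\varpi(s)$, by concavity of $\varpi$.

*Step 2.* Since $b=0$, the conditional law is a translate of the initial law, and all cutoffs stay constant in time. Both $\Gamma$ and $\partial_\mu\Gamma$ vanish on translates of $\mu_0$. So the reference value is $\phi(\mu_0)+W_1^1$, and $\zeta=\mathbf e_1$.

Starting from $\nu_{n,g}$, only the term $(n,g)$ is present, and the shock is the process $\Theta^g$ of Lemma 5.1. By Borel–Cantelli, almost surely for all large $n$,
$$\Delta(r_n/A_n)\ge c_*A_n.$$
This proves (ii) and the claim on the upper limit in (i).

*Step 3.* In case (i), consider initial laws in $B_{\sqrt{r_n}}(\mu_0)$. All levels below $n$ vanish on their translates, so $|\Gamma|\le Cr_n^2$ and $|\partial_\mu\Gamma|\le Cr_n$ there. By Theorem 3.2(i), Lemma 4.2 applies on $[0,1]$ when $n$ is large. Take a mesh $h$ comparable to $r_n^2$. By (4.4), uniformly over $\eta\in\mathcal D$ with $\|\eta\|\le\sqrt{r_n}$,
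$$|\Theta_1^{\xi+\eta}-\Theta_1|\le K\sum_j\big(r_n^2w_j+r_nw_j^2+w_j^3\big)\le Kr_n .$$
The initial mean moves by at most $\sqrt{r_n}$, so $\Delta(\sqrt{r_n})\le1+K\sqrt{r_n}$. Together with Theorem 3.3, this gives $\liminf_{r\downarrow0}\Delta(r)=1$. ∎

## 6. Application to a systemic risk model

Add a common shock to the model of [7, Section 5]. The log-monetary reserve of a representative bank then solves
$$dX_t=a(\mathsf E[X_t]-X_t)\,dt+\sigma(X_t)\,dB_t+\gamma(\mu_t)\,dW_t,\qquad\sigma,\gamma\in C_b^{1,1},$$
where, as before, $\mathsf E$ is the expectation given the market scenario. Let $\phi$ be the variance, which measures the dispersion of reserves across banks.

Here $d=1$, so Theorem 3.3 applies to any number of market factors and any $\mu_0\in\mathcal P_2(\mathbb R)$. In almost every scenario,
$$\frac{\partial\Phi}{\partial r}(\mu_0,0)=2\,\big\|(D_\xi X_1)^*(X_1-\mathsf E[X_1])\big\|,$$
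where $D_\xi X_1\,\eta=V_1$ and
$$dV_t=a(\mathsf E[V_t]-V_t)\,dt+\sigma'(X_t)V_t\,dB_t+\mathsf E\big[\partial_\mu\gamma(\mu_t,X_t)V_t\big]\,dW_t,\qquad V_0=\eta .$$
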